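# The Sample Threshold for Maximum Likelihood in the Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of a discrete graphical model exists only when the empirical moments avoid the boundary of the marginal polytope. For the fully connected Ising model on $n$ spins, fewer than $n$ samples never suffice. However, the polytope has no tractable description, and it is not clear how many samples do suffice, even for uniformly random data. In this paper we show that for such data the threshold is $(1+o(1))n$. More precisely, along the ray through the empirical moments, the marginal polytope and its semidefinite relaxation end at asymptotically the same point. Our approach uses Chernoff bounds in quadratic statistics, with an intractable log partition function replaced by a log determinant. The result also determines how many random vertices span a face of the cut polytope, and how many random patterns can be ground states of one pairwise energy.

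## 1 Introduction

The fully connected Ising model, or Boltzmann machine, is the basic model of pairwise dependence among binary variables. Its maximum likelihood estimate (MLE) exists exactly when the empirical moments lie in the relative interior of the marginal polytope (Barndorff-Nielsen, 1978; Fienberg & Rinaldo, 2012). Here that polytope is the cut polytope, for which even membership is NP-hard (Deza & Laurent, 1997).

Bogdan, Bosy and Skalski (2022) study how many uniform samples from the cube are needed for the MLE to exist in models with interactions of a given degree. For degree one they find the sharp threshold $\log_2 n$. To our knowledge, degree two has remained open. At least $n$ samples are necessary, since otherwise the sample covariance is singular. In the other direction, nonexistence forces some spin to be linearly separated by the others. But separability persists up to about $2n$ samples (Cover, 1965; Candès & Sur, 2020), so this argument leaves a factor of two.

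In this paper we close the gap. Suppose that there are $N$ samples and $n/N\to c<1$. We show that the smallest possible ratio of sample mean to true mean, over all quadratics that are nonnegative on the cube, converges to
$$(1-\sqrt c)^2 .$$
Squares of linear forms already attain this value (Bai & Yin, 1993). Thus no other inequality of the cut polytope improves on them asymptotically, and $(1+\varepsilon)n$ samples suffice.

Our approach comes from Ravikumar and Lafferty (2004). They bound the probability of an event by an exponential tilt in the sufficient statistics, and then replace the log partition function by a tractable upper bound, such as the log determinant relaxation of Wainwright and Jordan (2003). We use this device twice. Applied to the random sample, it produces exponentially many configurations whose overlaps resemble those of Gaussian vectors. Applied to these configurations, it controls every quadratic form of bounded norm at once, including forms chosen after seeing the sample.

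Other ingredients also have precedents. Second moment calculations of a similar kind appear for orthogonally invariant spin glasses (Bhattacharya & Sen, 2016) and in projection pursuit (Montanari & Zhou, 2022). Strengthening a weak second moment bound by concentration is an idea of Frieze (1990).

Section 2 fixes notation and lists the standard facts we use. Sections 3 and 4 develop the two Chernoff bounds. Section 5 removes the restriction to bounded norm and proves the main result, Proposition 4. Section 6 gives its consequences.

## 2 Background and Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. For vectors, $|\cdot|$ is the Euclidean norm. For a symmetric matrix, $|B|=(B^2)^{1/2}$.

### 2.1 The model and its marginal polytope

The model on $\{\pm1\}^n$ is $p_J(x)=\exp(x^\top Jx-\Phi(J))$, where $J$ is symmetric with zero diagonal. A *quadratic* is a function $f(x)=f_0+x^\top Jx$, so that $f_0$ is its uniform mean. External fields are covered as well: the variables $x_nx_1,\dots,x_nx_{n-1}$ identify this model with the model on $n-1$ spins with fields, and they preserve uniform samples.

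Let $X$ be an $N\times n$ matrix of independent uniform signs, with rows $x^{(1)},\dots,x^{(N)}$, and let $\widehat\Sigma=X^\top X/N$. Define the *margin*
$$\Delta(X)=\min\Big\{\frac1N\sum_i f(x^{(i)}) \;:\; f \text{ a quadratic},\ f\ge0 \text{ on }\{\pm1\}^n,\ f_0=1\Big\}. \tag{1}$$
The nonnegative quadratics are the valid inequalities of $\mathrm{MARG}=\operatorname{conv}\{xx^\top\}$. Hence the MLE exists if and only if $\Delta(X)>0$. Taking $f(x)=(v^\top x)^2$ with $|v|=1$ gives
$$\Delta(X)\le\lambda_{\min}(\widehat\Sigma). \tag{2}$$

For $0\le\eta<1$ put
$$\Sigma_\eta=\frac{\widehat\Sigma-\eta I}{1-\eta}.$$
These matrices continue the ray from $I$ through $\widehat\Sigma$. The ray leaves MARG at $\eta=\Delta(X)$. It leaves the semidefinite relaxation, the set of positive semidefinite matrices with unit diagonal, at $\eta=\lambda_{\min}(\widehat\Sigma)$.

### 2.2 Standard facts

Through Section 5 we assume that $n/N\to c\in(0,1)$, and we set $a=(1-\sqrt c)^2$.

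**(F1)** In probability, the empirical spectral distribution of $\widehat\Sigma$ converges to a continuous law $\mu_c$ on $[a,(1+\sqrt c)^2]$, and the extreme eigenvalues converge to the endpoints. For $0<w<a$, the integral $m(w)=\int(\lambda-w)^{-1}d\mu_c(\lambda)$ is the smaller root of $cwm^2-(1-c-w)m+1=0$ (Marchenko & Pastur, 1967; Bai & Yin, 1993).

**(F2)** For each $s>0$ there is $\gamma>0$ such that, with probability tending to one, all principal submatrices of $\widehat\Sigma-I$ of order at most $\gamma n$ have norm at most $s$ (Baraniuk et al., 2008).

**(F3)** For any set $\mathcal E$ of sign matrices, the Hamming distance satisfies $P(\mathcal E)\,P(d(X,\mathcal E)\ge t)\le e^{-t^2/(Nn)}$. This follows from the bounded differences inequality (McDiarmid, 1989).

**(F4)** For uniform $x$ and any function $g$, $\operatorname{Var}g(x)\le\sum_kE(D_kg)^2$, where $D_kg$ is half the change in $g$ when $x_k$ is flipped. This is the Poincaré inequality on the cube.

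**(F5)** Let $b$ be the indicator vector of a uniformly random subset of given size, with density $p\le n^{-1/3}$. Then $E\exp(v^\top(b-Eb))\le\exp(O(|v|^2/\log n))$. For independent coordinates this is the inequality of Kearns and Saul (1998). Negative association (Joag-Dev & Proschan, 1983) extends it to subsets when $v$ has one sign, and Cauchy–Schwarz gives general $v$.

**(F6)** The $n\times n$ matrices of rank at most $r$ and norm at most $M$ contain a $\beta$-net, in operator norm, of size at most $(1+4M/\beta)^{2nr}$. To see this, write such a matrix as $MFG^\top$ with $F,G$ in the unit ball of $n\times r$ matrices, and use a volumetric net for each factor.

## 3 Chernoff Bounds over the Sample

Fix $\eta\in(0,a)$ and put $\theta=c/(1-\eta)<1$. Implied constants may depend on $c$ and $\eta$. In this section we estimate the probability that one or two given configurations satisfy $x^\top\Sigma_\eta^{-1}x\approx n$, as a Gaussian vector of covariance $\Sigma_\eta$ would.

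A *block frame* is an $n\times k$ matrix $U$, with $k\in\{1,2\}$, whose columns are normalized signed indicators of the classes of a partition of $\{1,\dots,n\}$. Each class must have size at least $n/200$. Complete $U$ to an orthogonal matrix $(U,V)$, and put
$$\xi=XU,\qquad Y=XV/\sqrt N,\qquad M(Y)=I-Y(Y^\top Y-\eta I)^{-1}Y^\top .$$
When $Y^\top Y\succ\eta I$, the Schur complement of the $V$-block of $\Sigma_\eta$ is
$$H_U=\frac{\xi^\top M(Y)\,\xi/N-\eta I}{1-\eta}. \tag{3}$$
If $\Sigma_\eta\succ0$, then $H_U=(U^\top\Sigma_\eta^{-1}U)^{-1}$. The matrix $M(Y)$ has eigenvalue $1$ with multiplicity $N-n+k$. Its other eigenvalues are $-\eta/(\lambda-\eta)$, where $\lambda$ runs over the spectrum of $Y^\top Y$.

### 3.1 Decoupling

For Gaussian data, $\xi$ and $Y$ would be independent. For signs this is nearly true. Let $\mathcal D_U$ be the event that all entries of $\xi$ are at most $n^{1/9}$ in absolute value.

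**Lemma 1.** *There is a random matrix $Y'$, independent of $\xi$, such that for a constant $c_1>0$ and all large $n$,*
$$P\big(\mathcal D_U,\ \|Y-Y'\|>(\log n)^{-1/4}\big)\le e^{-c_1n\sqrt{\log n}}.$$

*Proof.* By flipping columns of $X$ we may assume that $U\ge0$. Then $\xi$ records the sum of each row over each class. In each row and class, flip a uniformly chosen set of entries of the appropriate sign so that the sum becomes $0$ or $1$, according to parity. Call the result $X'$. Given $\xi$, it is uniform among matrices with these new sums. Hence $Y'=X'V/\sqrt N$ is independent of $\xi$.

Condition on a value of $\xi$ in $\mathcal D_U$. The flipped sets are independent uniform subsets of their classes, of density at most $n^{-1/3}$. Let $W$ be $X-X'$ minus its conditional mean. The rows of that mean lie in the span of $U$, so $(X-X')V=WV$.

By (F5), $u^\top Wv$ is sub-Gaussian with variance proxy $O(1/\log n)$ for all unit vectors $u,v$. A union bound over $\frac14$-nets of the two spheres, which give at most $9^{N+n}$ pairs, completes the proof. □

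### 3.2 One and two configurations

Given $R\ge1$ and a sequence $\varepsilon_n\to0$, let $\mathcal G$ be the event that $R^{-1}I\preceq\Sigma_\eta\preceq RI$ and that the spectral distribution of $\widehat\Sigma$ is within $\varepsilon_n$ of $\mu_c$ in Kolmogorov distance. Call $x\in\{\pm1\}^n$ *admissible* if
$$\mathcal G\text{ holds},\qquad \|Xx\|_\infty\le n^{3/5},\qquad |x^\top\Sigma_\eta^{-1}x/n-1|\le\varepsilon_n .$$

**Proposition 1.** *One can choose $R$, $\varepsilon_n$ and a constant $\Lambda\ge0$ so that $P(\mathcal G)\to1$ and, uniformly over configurations $x$ and block frames $U$,*
$$P(x\text{ is admissible})\ge e^{n(\Lambda-1/2)-o(n)}, \tag{4}$$
$$E\big[e^{\frac n2\operatorname{tr}H_U};\ \mathcal G\cap\mathcal D_U\big]\le e^{kn\Lambda+o(n)}. \tag{5}$$

*Proof.* We begin with two Gaussian calculations. Call $Y'$ *regular* if the spectrum of $Y'^\top Y'$ lies in a fixed compact subinterval of $(\eta,\infty)$ and its empirical distribution is within $o(1)$ of $\mu_c$. For regular $Y'$, write $M=M(Y')$ and let $g$ be standard Gaussian in $\mathbb R^N$. The spectrum of $M$ shows that
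$$Ee^{\theta g^\top Mg/2}=\det(I-\theta M)^{-1/2}=\exp\Big(n\Lambda+\frac{n\eta}{2(1-\eta)}+o(n)\Big) \tag{6}$$
for a constant $\Lambda$ depending only on $c$ and $\eta$. This defines $\Lambda$.

Next put $w=\eta(1-\theta)$ and $m_0=1/(1-c-\eta)$. Since $cwm_0=\theta\eta$, the number $m_0$ solves the equation in (F1). It is the smaller root, because $cwm_0^2<1$ is equivalent to $\eta<1-\sqrt c$. Therefore
$$\frac1N\operatorname{tr}M(I-\theta M)^{-1}\longrightarrow\frac{1-c}{1-\theta}-c\eta\,m(w)=\frac{(1-c)(1-\eta)-c\eta}{1-c-\eta}=1. \tag{7}$$

We compare $\xi$ with a Gaussian matrix as follows. Its entries are independent normalized binomials. By Stirling's formula, each value allowed by $\mathcal D_U$ has probability $e^{o(n)}$ times the Gaussian measure of the lattice cell centered at it. These cells have diameter $O(1)$. So when $\|\xi\|_F^2=O(n)$, the quantity $\operatorname{tr}\xi^\top M\xi$ varies by $O(\sqrt n)$ over a cell.

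For (4), take $U=x/\sqrt n$. By symmetry the probability does not depend on $x$. By (F1), interlacing and Lemma 1, with probability tending to one $Y'$ is regular, with interval $[(a+\eta)/2,5]$. Fix such a $Y'$.

The tilted law $N(0,(I-\theta M)^{-1})$ has bounded covariance. By (7), under this law the conditions
$$\|g\|_\infty\le\log n,\qquad |g|^2=O(n),\qquad g^\top Mg=N+o(n)$$
hold with probability tending to one. Undoing the tilt with (6) shows that their standard Gaussian probability is at least
$$\det(I-\theta M)^{-1/2}e^{-\theta N/2-o(n)}=e^{n(\Lambda-1/2)-o(n)} .$$
The comparison transfers this bound to $\xi$, and the exceptional probability in Lemma 1 is negligible beside it.

On the resulting event, (3) gives $H_U=1+o(1)$. The $V$-block of $\Sigma_\eta$ and its Schur complement are bounded below by positive constants, and all blocks have bounded norm. Hence $\Sigma_\eta\succ0$, and both it and its inverse have bounded norm. Interlacing gives the condition on the spectral distribution. This proves (4) when $R$ is large enough and $\varepsilon_n\to0$ slowly enough. By (F1), these choices can also ensure $P(\mathcal G)\to1$.

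For (5), the integrand is at most $e^{Rn}$ on $\mathcal G$, so we may discard the exceptional event of Lemma 1. On what remains, $Y'$ is regular, $\|\xi\|_F^2=O(n)$ and $\|M(Y)-M(Y')\|=o(1)$. Thus
$$\frac n2\operatorname{tr}H_U=\frac\theta2\operatorname{tr}\xi^\top M(Y')\xi-\frac{kn\eta}{2(1-\eta)}+o(n).$$
Condition on $Y'$, compare $\xi$ with a Gaussian matrix, and apply (6) to each column. This gives (5).

Finally, the left side of (5) is at least $P(\mathcal G\cap\mathcal D_U)$, which tends to one. Hence $\Lambda\ge0$. □

## 4 Variational Chernoff Bounds over Configurations

We now draw a configuration at random from the admissible ones. A Chernoff bound for its quadratic forms involves a log partition function that we cannot compute. We bound this function by a log determinant plus a term that does not depend on the form.

### 4.1 A log determinant bound

**Proposition 2.** *Let $y,y'$ be independent copies of a bounded random vector in $\mathbb R^n$. For $t>0$ and symmetric $W$ with $\|W\|<1$,*
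$$\log Ee^{t\,y^\top Wy/2}\le-\tfrac14\log\det(I-W^2)+\tfrac12\log Ee^{t\,y^\top y'}. \tag{8}$$

*Proof.* Let $\zeta\in\mathbb C^n$ have independent $N(0,\frac12)$ real and imaginary parts, and put $g(\zeta)=e^{\zeta^\top W\zeta/2}$. Diagonalizing $W$ gives $E|g(\zeta)|^2=\det(I-W^2)^{-1/2}$.

Every square integrable entire function satisfies $g(u)=E[g(\zeta)e^{u^\top\bar\zeta}]$ (Bargmann, 1961). By Cauchy–Schwarz,
$$\big(E_y\,g(\sqrt t\,y)\big)^2\le E|g(\zeta)|^2\cdot E_\zeta\big|E_ye^{\sqrt t\,y^\top\bar\zeta}\big|^2=\det(I-W^2)^{-1/2}\,Ee^{t\,y^\top y'}.\qquad\square$$

### 4.2 Forms of bounded norm

For $\Omega\subset\{\pm1\}^n$ and $\kappa>0$, let $\mathcal E(\Omega,\kappa)$ be the set of matrices $X$ such that $\|\Sigma_\eta\|\le R$ and
$$\min_{x\in\Omega}x^\top Bx\le\langle B,\Sigma_\eta\rangle+\kappa n\|B\|\qquad\text{for every symmetric }B. \tag{9}$$

**Proposition 3.** *For fixed $\kappa>0$, uniformly over sets $\Omega$ with $|\Omega|\ge2^n/n^3$,*
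$$P(\mathcal E(\Omega,\kappa))\ge e^{-o(n)}.$$

*Proof.* Let $S$ be the set of admissible points of $\Omega$. By (4),
$$E|S|\ge e^{nh-o(n)},\qquad h=\log2+\Lambda-\tfrac12>0.19 .$$

Call a pair $x,x'$ *close* if $x'$ is within Hamming distance $n/200$ of $x$ or $-x$, and *far* otherwise. Each $x$ is close to at most $2e^{n/25}$ points.

For a far pair, normalizing $x+x'$ and $x-x'$ gives a block frame $U$. Put $q=x^\top x'/n$ and $\rho=x^\top\Sigma_\eta^{-1}x'/n$. If both points are admissible, then $\mathcal D_U$ holds for large $n$, and
$$U^\top\Sigma_\eta^{-1}U=\operatorname{diag}\Big(\frac{1+\rho}{1+q},\frac{1-\rho}{1-q}\Big)+o(1).$$
This matrix is at least $R^{-1}I$, so $|\rho|$ is bounded away from $1$. It follows that
$$\tfrac12\operatorname{tr}H_U=1+\frac{\rho^2-q\rho}{1-\rho^2}+o(1).$$

Apply Markov's inequality to (5) and sum over $x,x'$. The expected number of far admissible pairs whose value of $\rho$ is within $1/n$ of a given $\rho_0$ is at most $e^{2nh+o(n)}F(\rho_0)^n$, where
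$$F(\rho)=e^{-\rho^2/(1-\rho^2)}\cosh\frac{\rho}{1-\rho^2}=\frac{e^{\rho/(1+\rho)}+e^{-\rho/(1-\rho)}}2 .$$
Summing over $O(n)$ values of $\rho_0$ gives
$$E\sum_{x,x'\in S\text{ far}}F(\rho)^{-n}\le e^{2nh+o(n)}. \tag{10}$$

For $u>-1$ with $u\ne0$ we have $e^{u/(1+u)}<1+u$. Taking $u=\pm\rho$ shows that $F(\rho)<1$ for $\rho\ne0$. Moreover $F$ tends to $\sqrt e/2<1$ at $\pm1$, and $\log F(\rho)=-\rho^2/2+O(\rho^4)$. In particular, $\log F(\rho)\le-c_2\rho^2$ for some $c_2>0$.

Since $F\le1$, we obtain $E|S|^2\le e^{2nh+o(n)}+2e^{n/25}E|S|$. The Paley–Zygmund inequality then gives $|S|\ge e^{nh-o(n)}$ with probability at least $e^{-o(n)}$. Apply Markov's inequality to (10), with a sufficiently large $o(n)$ term. With probability at least $e^{-o(n)}$ we then have both
$$|S|\ge e^{nh-o(n)}\qquad\text{and}\qquad |S|^{-2}\sum_{x,x'\in S\text{ far}}F(\rho)^{-n}\le e^{o(n)}. \tag{11}$$

Fix an $X$ satisfying (11). It remains to verify (9). Let $x,x'$ be independent and uniform on $S$, and put $y=\Sigma_\eta^{-1/2}x$ and $y'=\Sigma_\eta^{-1/2}x'$. Then $|y|^2=n+o(n)$ and $y^\top y'=n\rho$. The pair is close with probability at most $e^{-n/10}$.

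Let $0<t\le1/20$. The function $t\rho+\log F(\rho)$ is negative unless $|\rho|\le t/c_2$, so its supremum is at most $t^2/2+O(t^4)$. By (11),
$$\log Ee^{t\,y^\top y'}\le n\big(t^2/2+O(t^4)\big)+o(n). \tag{12}$$

Let $B_0$ be symmetric and traceless with $\|B_0\|\le1$, and let $0<u\le1$. Take $W=t(I+uB_0)$, so that $\operatorname{tr}W^2\le t^2n(1+u^2)$. The Chernoff bound, combined with (8) and (12), gives
$$\begin{aligned}\frac1n\log P(y^\top B_0y\ge un)&\le-\frac{t^2(1+u^2)}2+\frac{t^2(1+u^2)}4+\frac{t^2}4+O(t^4)+o(1)\\&=-\frac{t^2u^2}4+O(t^4)+o(1).\end{aligned}$$
For $t$ small in terms of $u$ and $n$ large, this is negative, uniformly in $B_0$. Hence some $x\in S$ has $y^\top B_0y<un$.

Given $B\neq0$, take $B_0$ to be the traceless part of $\Sigma_\eta^{1/2}B\Sigma_\eta^{1/2}$ divided by $2R\|B\|$. We obtain $x^\top Bx\le\langle B,\Sigma_\eta\rangle+(2Ru+o(1))n\|B\|$. Choosing $u<\kappa/(2R)$ proves (9). □

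## 5 Tightness of the Semidefinite Relaxation

We now show that inequality (2) is asymptotically an equality.

**Proposition 4.** *If $n/N\to c\in(0,1)$, then $\Delta(X)\to(1-\sqrt c)^2$ in probability.*

A valid inequality may have a few very large eigenvalues, which Proposition 3 does not control. Two lemmas deal with them. The first bounds their total size, using a rounding familiar from proofs of Grothendieck's inequality.

**Lemma 2.** *Let $J$ be symmetric with zero diagonal, and suppose that $x^\top Jx\ge-b$ on $\{\pm1\}^n$. Then the same inequality holds on $[-1,1]^n$, and $\|J\|_*\le7b$.*

*Proof.* The first claim follows from multilinearity. Since $\operatorname{tr}J=0$, the positive and negative parts of $J$ both have trace $\nu=\|J\|_*/2$.

Let $P$ project onto the negative eigenspace. Let $g$ be centered Gaussian with unit variances and off-diagonal covariances $P_{jk}$. Then $E\sin g_j\sin g_k=e^{-1}\sinh P_{jk}$ for $j\ne k$. By the Schur product theorem, every entrywise power of $P$ lies between $0$ and $I$. Expanding $\sinh$ gives
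$$-b\le E\,(\sin g)^\top J(\sin g)\le e^{-1}\big(-\nu+(\sinh1-1)\nu\big).$$
Thus $2\nu\le2eb/(2-\sinh1)\le7b$. □

The second lemma adjusts the covariance of a uniform configuration on a subspace of small dimension. For $0<s<1$ and a matrix $A$, define
$$z_A(x)=(1-s)x+s\sin(Ax/s)\in[-1,1]^n,$$
with the sine applied entrywise.

**Lemma 3.** *Let $0\preceq\Sigma\preceq RI$, and suppose that all principal submatrices of $\Sigma-I$ of order at most $r/s^6$ have norm at most $s$. Let $L$ be symmetric of rank at most $r$. There is a matrix $A_0$, of rank at most $r$ and norm at most $2R$, such that for uniform $x$ and every $A$ with $\|A-A_0\|\le s^2$,*
$$\big|E\,z_A(x)^\top Lz_A(x)-\langle L,\Sigma\rangle\big|=O(s)\|L\|_* .$$
*The implied constant depends only on $R$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of the range of $L$. Let $T$ index the rows of $U$ of length greater than $s^3$, so that $|T|\le r/s^6$. Write $P_T$ for the coordinate projection, and put
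$$U_0=(I-P_T)U,\qquad G=U_0^\top U_0,\qquad \Pi=U_0(G+s^2I)^{-1}U_0^\top .$$
We have $\|\Pi\|\le1$ and $\|U_0(G+s^2I)^{-1}\|\le1/(2s)$. Hence the rows of $\Pi$ have length at most $s^2/2$, and $\|\Pi U-U_0\|\le s/2$.

By polar decomposition, the restriction of $\Sigma^{1/2}$ to $\mathbb R^T$ is within $s$ of an isometry. Composing with a suitable orthogonal map gives a matrix $Q$ with $Q^\top Q=\Sigma$ and $\|(Q-I)P_T\|\le s$.

Set $A_0=\Pi(Q-I)^\top$, which has the required rank and norm. If $\|A-A_0\|\le s^2$, then the rows of $A$ have length at most $\tau=O(s^2)$, and
$$(I+A)^\top U=U+(Q-I)U_0+O(s)=QU+O(s) \tag{13}$$
in operator norm.

Write $z_A(x)=(I+A)x-sx-\psi(Ax)$, where $\psi(u)=u-s\sin(u/s)$ acts entrywise. The function $\psi$ is odd, with $|\psi'(u)|\le|u|/s$ and $|\psi''|\le1/s$. For a unit vector $v$, Taylor's formula gives
$$\big|D_k\,v^\top\psi(Ax)\big|\le\Big|\sum_jv_j\psi'((Ax)_j)A_{jk}\Big|+\frac1s\sum_j|v_j|A_{jk}^2 .$$
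Here $E\psi'((Ax)_j)^2\le\tau^2/s^2$. The matrix $(A_{jk}^2)$ has row sums at most $\tau^2$ and column sums at most $\|A\|^2$, so its norm is at most $\tau\|A\|$. Since $\psi(Ax)$ has mean zero, (F4) yields
$$\big(E(v^\top\psi(Ax))^2\big)^{1/2}\le2\|A\|\tau/s=O(s).$$
Therefore $\|Ez_Az_A^\top-(I+A)(I+A)^\top\|=O(s)$. Together with (13), this gives $\|U^\top(Ez_Az_A^\top-\Sigma)U\|=O(s)$, and the lemma follows. □

*Proof of Proposition 4.* The upper bound follows from (2) and (F1). For the lower bound, fix $\eta\in(0,a)$ and $s\in(0,1)$, and write $\Sigma=\Sigma_\eta$. We claim that, with probability tending to one,
$$\min_{z\in[-1,1]^n}z^\top Jz\le\langle J,\Sigma\rangle+O(sn)\quad\text{for all symmetric }J\text{ with }\|J\|_*\le7n. \tag{14}$$
Throughout this proof, implied constants depend only on $c$ and $\eta$.

The claim implies the result. A nonnegative quadratic with mean one has the form $f=1+x^\top Jx/n$, and Lemma 2 applies with $b=n$. By (14), $\langle J,\Sigma\rangle\ge-n-O(sn)$. Since $\operatorname{tr}J=0$, the sample mean of $f$ is
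$$1+(1-\eta)\langle J,\Sigma\rangle/n\ge\eta-O(s).$$
Now let $s\downarrow0$, and then $\eta\uparrow a$. It remains to prove (14).

*Splitting the spectrum.* Let $\ell=\lceil7/s^2\rceil$. Choose constants $1=\delta_0>\delta_1>\dots>\delta_\ell$ with $\delta_k<\delta_{k-1}/4$. Each $\delta_k$ is taken small enough, in terms of $s$ and $\delta_{k-1}$, for (16) below to hold and for (F2) to supply the hypothesis of Lemma 3 at rank $2\lceil\delta_kn\rceil$.

Put $r_k=\lceil\delta_kn\rceil$. Order the eigenvalues of $J$ by decreasing absolute value, so that $|\lambda_i|\le7n/i$. For some $k\in\{1,\dots,\ell\}$,
$$\sum_{r_k<i\le r_{k-1}}|\lambda_i|\le s^2n .$$
Let $r=2r_k$, let $L$ consist of the first $r$ spectral terms of $J$, and let $B=J-L$. Then
$$\|B\|\le K:=\frac{s^2n}{r_k},\qquad B=B_1+B_2,\qquad\|B_1\|_*\le s^2n,\qquad\|B_2\|\le\frac7{\delta_{k-1}}. \tag{15}$$
Here $B_1$ contains the terms with $r<i\le r_{k-1}$, and $B_2$ contains the rest.

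*A small family of sets.* For each $k$ we construct a family of sets that depends on neither $X$ nor $J$. Group the terms of any possible $L$ into blocks with indices in $(r2^{-j-1},r2^{-j}]$. Block $j$ has rank at most $r2^{-j}$ and norm at most $7\cdot2^{j+1}n/r$. Approximate it within $s2^{-j-1}$ using (F6). The sums of these approximations form an $s$-net for the possible matrices $L$.

Take also an $s^2$-net of the matrices of rank at most $r$ and norm at most $2R$. The number of pairs $(L',A)$ from the two nets is at most $e^{\omega_kn^2}$, where $\omega_k$ is a constant multiple of $\delta_k\log(2/(s\delta_k))$. For each pair, define
$$\Gamma(x)=z_A(x)^\top L'z_A(x)+\frac{2K}s|Ax|^2,\qquad \Omega=\{x:\Gamma(x)\le E\Gamma+1\},$$
where $E\Gamma$ is the uniform mean. For large $n$ we have $|\Gamma|=O(n^2)$. Markov's inequality, applied to $\Gamma-\min\Gamma$, gives $|\Omega|\ge2^n/n^3$.

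*Concentration.* By Proposition 3, each event $\mathcal E(\Omega,\delta_k)$ has probability at least $e^{-n}$ for large $n$. Apply (F3) with $t^2=2\omega_kn^3N$, and take a union bound over all $k$ and all pairs.

With probability tending to one, for every $\Omega$ in the family there is then a matrix $\widetilde X\in\mathcal E(\Omega,\delta_k)$ with $\|X-\widetilde X\|_F^2=O(\sqrt{\omega_k}\,n^2)$. The corresponding matrix $\widetilde\Sigma=\Sigma_\eta(\widetilde X)$ has norm at most $R$, and
$$\|\Sigma-\widetilde\Sigma\|_*\le\frac{2\sqrt{Nn}\,\|X-\widetilde X\|_F}{(1-\eta)N}=O(\omega_k^{1/4}n)\le s\,\delta_{k-1}n. \tag{16}$$
Fix an $X$ for which this conclusion, $\mathcal G$ and the conclusion of (F2) all hold.

*Constructing the point.* Given $J$, choose $k$, $L$ and $B$ as above. Choose $L'$ in the first net within $s$ of $L$. Choose $A$ in the second net within $s^2$ of the matrix $A_0$ from Lemma 3. Since $E|Ax|^2\le4R^2r$ and $Kr=2s^2n$, that lemma gives
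$$E\Gamma\le\langle L,\Sigma\rangle+O(sn). \tag{17}$$

Put $B'=(1-s)^2B+s|B|$. Then $\|B'\|\le K\le s^2/\delta_k$ and $\|B'-B\|_*=O(sn)$. Property (9) of $\widetilde X$ provides an $x\in\Omega$ with
$$x^\top B'x\le\langle B',\widetilde\Sigma\rangle+s^2n\le\langle B,\widetilde\Sigma\rangle+O(sn)\le\langle B,\Sigma\rangle+O(sn). \tag{18}$$
The last step uses (15). The contribution of $B_1$ changes by at most $2Rs^2n$, and by (16) the contribution of $B_2$ changes by at most $7sn$.

Let $z=z_A(x)=(1-s)x+d$, so that $|d|\le|Ax|$. Since $2|x^\top Bd|\le s\,x^\top|B|x+s^{-1}d^\top|B|d$, we have
$$z^\top Bz\le x^\top B'x+\frac{2K}s|Ax|^2 .$$
Also $z^\top Lz\le z^\top L'z+sn$. Adding these inequalities and using $x\in\Omega$, (17) and (18),
$$z^\top Jz\le\Gamma(x)+x^\top B'x+sn\le\langle J,\Sigma\rangle+O(sn).$$
This proves (14). □

## 6 Consequences

**Proposition 5.** *Fix $\varepsilon>0$, and draw $N$ uniform samples from $\{\pm1\}^n$.*

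1. *If $N<n$, the Ising MLE does not exist. If $N\ge(1+\varepsilon)n$, it exists with probability tending to one.*
2. *If $N\le(1-\varepsilon)n$, then with probability tending to one the samples and their negatives are exactly the global minimizers of a quadratic. Equivalently, they give the vertex set of a face of MARG.*
3. *If $N\ge(1+\varepsilon)n$, then with probability tending to one no nonconstant quadratic is minimized at every sample. Equivalently, the samples lie in no common proper face.*

*Proof.* For $N<n$, inequality (2) gives $\Delta(X)=0$. For $N=\lceil(1+\varepsilon)n\rceil$, Proposition 4 gives $\Delta(X)>0$ with probability tending to one, and adding samples preserves positivity. This proves parts 1 and 3.

Part 2 is known. Take the squared distance to the span of the samples, which is the projection rule of Personnaz, Guyon and Dreyfus (1985). For $N\le(1-\varepsilon)n$, with probability tending to one this span contains no sign vectors other than the samples and their negatives (Odlyzko, 1988). □

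The margin also bounds the size of the estimate $\widehat J$. Put $b=\max_xx^\top\widehat Jx$. Comparing likelihoods with $J=0$ gives
$$n\log2\ge\Phi(\widehat J)-\langle\widehat J,\widehat\Sigma\rangle\ge b-\langle\widehat J,\widehat\Sigma\rangle\ge\Delta(X)\,b .$$
By Lemma 2, $\|\widehat J\|_*\le7n\log2/\Delta(X)$. This is $O(n)$ with probability tending to one whenever $n/N\to c\in(0,1)$.

Finally, consider the generalized Chernoff bound for the event $C=\{\pm x^{(1)},\dots,\pm x^{(N)}\}$ under the uniform distribution. It is the infimum of $Ee^{f}$ over quadratics $f$ that are nonnegative on $C$. Below the threshold, large negative multiples of the quadratic in part 2 show that the bound equals $P(C)$.

Above the threshold, let $f$ be nonnegative on $C$ and put $b=\max f$. Applying (1) to $b-f$ gives $\Delta f_0+(1-\Delta)b\ge0$. Since $\log Ee^f$ is at least both $f_0$ and $b-n\log2$,
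$$Ee^f\ge2^{-(1-\Delta)n},\qquad\text{whereas}\qquad P(C)\le2N\cdot2^{-n}.$$
Thus the bound passes from exact to exponentially loose as $N/n$ crosses one. In particular, the exactness statement in Proposition 3 of Ravikumar and Lafferty (2004) needs a hypothesis on the event. That statement was not used above.

## 7 Conclusion

We have shown that, for uniform data, the MLE of the fully connected Ising model begins to exist at $(1+o(1))n$ samples, the same threshold as for a Gaussian covariance matrix. The proof combines two Chernoff bounds in quadratic statistics with a low-rank correction. It also identifies the limiting margin as the lower edge of the Marchenko–Pastur law.

The argument does not determine the width of the transition, and it does not cover samples drawn from a strongly dependent model. It would be interesting to know whether $n+O(1)$ uniform samples already suffice with positive probability.
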